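# Multimodal Remote Inference Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver infers a target from $M$ correlated modalities that compete for transmission. Its error is a non-separable function of the Age of Information (AoI) vector, and known exact schedulers take time exponential in $M$. We give a polynomial-time scheduler whose guarantee depends neither on $M$ nor on the strength of the correlation. The modalities may observe arbitrary overlapping subsets of hidden, independent, reversible Markov factors, and the target may be any square-integrable function of these factors. The algorithm knows nothing about the factors and only evaluates the minimum mean squared error at AoI vectors of its choice. With unit transmission times and any number of unreliable channels, it is $(2+\varepsilon)$-optimal. Achieving $2-\varepsilon$ is NP-hard, so the approximation threshold is exactly 2. On one unreliable channel with heterogeneous transmission and preprocessing times, the factor is $3+2/e+\varepsilon$. When no factor is shared, the error is monotone, concave, and submodular. For that class of functions, on one reliable channel with unit transmission times, we show that the threshold is exactly $4/3$.

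## I. Introduction

Vehicles, robots, and wearable devices increasingly rely on a remote predictor that fuses several sensing modalities. The network cannot keep all of them fresh, so a scheduler must decide which to send. The value of an update depends on the other modalities in two opposite ways. Modalities are *redundant* when they see the same thing, as two cameras with overlapping views do. They are *complementary* when the target can be inferred only if all of them are fresh.

Zhang, Sun, and Ji [1] model both effects by an inference error function $L(\boldsymbol\Delta)$ of the AoI vector. They solve the scheduling problem in closed form for two modalities. For $M$ modalities with AoI truncated at $K$, one iteration of their optimal algorithm takes $\mathcal O(M^3K^{M-1})$ time, and their faster policies have no guarantee. One may instead approximate $L$ by a separable function [2], but the experiments in [1] show that this can multiply the error by more than eight under strong correlation. This leads to the following question:

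*How close to the optimal inference error can a polynomial-time scheduler come when there are many strongly correlated modalities?*

We answer this question for a shared-factor model that allows arbitrary redundancy and complementarity. Our contributions are as follows.

- We define an index for each modality that can be estimated from values of $L$ alone. It compares a randomized policy with every history-dependent policy through one linear inequality (Theorem 1).
- We obtain a polynomial-time algorithm that outputs a policy with $M$ parameters (Theorem 2). It is $(2+\varepsilon)$-optimal for unit transmission times on any number of unreliable channels. It is $(3+2/e+\varepsilon)$-optimal under the heterogeneous timing model of [1], also with packet losses. It needs no AoI truncation, and its running time does not depend on the number of factors.
- We show that the factor 2 cannot be improved, even if the factors are known (Theorem 3).
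- For monotone, concave, submodular $L$, we show that stride scheduling with random phases is $(4/3+\varepsilon)$-optimal, and that any smaller factor requires exponentially many evaluations of $L$ (Theorem 4).

Unlike the exact algorithm of [1], these guarantees do not cover arbitrary, possibly non-monotonic, functions $L$. Remark 1 shows that some restriction is unavoidable.

## II. Related Work

**Separable AoI penalties.** Stationary randomized policies are 2-optimal for the weighted sum of AoIs [3]. For the related data broadcast problem with unequal message lengths, Kenyon and Schabanel [4] obtain a factor of 3 by accounting for the blocking caused by long messages. We use the same idea.

**Correlated sources.** Sensors with common observations are studied in [5]–[8]. If the overlap is known and the cost is linear in the ages, a convex program gives a 2-optimal randomized policy [6], [7]. For correlated Wiener processes, [9] obtains a factor that depends on the covariance, and [10] determines when the problem reduces to weighted AoI. These works do not treat a target that couples the sources nonlinearly.

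The closest works are [1] and [2], which allow non-separable errors. The guarantee in [2] is additive and asymptotic, and it weakens as the correlation grows. We know of no earlier polynomial-time algorithm with an absolute approximation factor for nonlinear inference from overlapping modalities. Table I compares the results.

*Table I. Comparison with the state of the art.*

| Work | Objective | Input | Time in $M$ | Guarantee |
|---|---|---|---|---|
| [1] | General function of AoIs | Table of $L$ | Exponential | Optimal |
| [2] | Non-separable error | Error functions | Polynomial | Gap depends on correlation |
| [6], [7] | Linear, with overlap | Overlap structure | Polynomial | 2 |
| [9] | Wiener estimation error | Covariance | Polynomial | Depends on covariance |
| **Theorems 2, 3** | **Any target, any overlap** | **Queries to $L$** | **Polynomial** | **2 for unit times, tight** |
| **Theorem 4** | **Concave submodular** | **Queries to $L$** | **Polynomial** | **4/3, tight** |

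**Techniques.** Averaging marginal gains over several scales comes from non-oblivious local search [11], and insertion arguments are used for min-sum covering in [12]. Our main new step is a log-convexity argument that controls these gains when redundancy and complementarity occur together. Theorem 3 is a short reduction from [13]. Section VI builds on the convex extension of submodular functions [14], [15], stride scheduling [16], and hidden-set lower bounds [17].

## III. System Model and Problem Formulation

Time is slotted, and there are $M$ modalities and $C$ channels. Modality $m$ has an integer preprocessing time $T_m^{\rm pre}\ge0$ and an integer transmission time $T_m\ge1$. Transmissions are non-preemptive, and channels never idle. Each transmission of modality $m$ succeeds independently with probability $p_m>0$. We consider two settings.

- **Unit setting:** $C\ge1$, $T_m=1$, and $T_m^{\rm pre}=0$. A modality may occupy several channels at once.
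- **Heterogeneous setting:** $C=1$, and the times are arbitrary. With $p_m=1$, this is the communication model of [1].

### A. Age of Information

Put $o_m=T_m^{\rm pre}+T_m-1$. The AoI $\Delta_m(t)$ is a positive integer. It resets to $o_m+1$ when a feature of modality $m$ is delivered, and otherwise grows by one per slot.

We write $\mathbf 1$ for the all-ones vector and $a_+=\max\{a,0\}$. The vector $(a;\boldsymbol\delta_{-m})$ is $\boldsymbol\delta$ with entry $m$ replaced by $a$.

### B. Predictor and AoI-based Inference Error

Let $X_{m,t}$ be the feature of modality $m$, and let $Y_t\in\mathbb R^d$ be the target. These signals are jointly stationary in continuous time, and $\mathbb E\|Y_t\|^2<\infty$. The receiver uses the optimal predictor for quadratic loss, so

$$L(\boldsymbol\delta)=\mathbb E\big\|Y_t-\mathbb E[Y_t\mid X_{1,t-\delta_1},\dots,X_{M,t-\delta_M}]\big\|^2,\qquad \boldsymbol\delta\in[0,\infty)^M.$$

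**Assumption 1.** There are independent, stationary, reversible Markov processes $Z_1,\dots,Z_n$, with strongly continuous $L^2$ semigroups, and nonempty sets $\mathcal N_1,\dots,\mathcal N_n$ of modalities, such that:

1. $X_{m,t}$ is an invertible function of $(Z_{i,t}:m\in\mathcal N_i)$;
2. the conditional mean of $Y_t$ given all factor paths is a function $F(Z_{1,t},\dots,Z_{n,t})$.

This is a dynamic version, with independent factors, of the partially observed multi-view model of representation learning [18]. The factors may be reversible finite chains, Ornstein–Uhlenbeck processes, or Langevin diffusions. Two modalities may be identical, $F$ may be a parity or a neural network, and $n$ may be exponential in $M$.

Define the age of factor $i$ by $A_i(\boldsymbol\delta)=\min_{m\in\mathcal N_i}\delta_m$.

**Lemma 1.** *Under Assumption 1, there are a constant $L_0\ge0$ and a finite measure $\nu$ on $[0,\infty)^n$ such that*

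$$L(\boldsymbol\delta)=L_0+\int\Big(1-e^{-\sum_i\lambda_iA_i(\boldsymbol\delta)}\Big)\,\nu(d\boldsymbol\lambda).\tag{1}$$

*Proof.* Let $P^i_s$ be the semigroup of factor $i$, acting on coordinate $i$ in $L^2$ of the product stationary law. Condition on the past of each $Z_i$ up to time $t-A_i$. By independence and the Markov property, the conditional mean of $Y_t$ is $P^1_{A_1}\cdots P^n_{A_n}F$ evaluated at $(Z_{i,t-A_i})_i$.

The received features determine this vector and are determined by those pasts. The vector has the product stationary law. Hence

$$L(\boldsymbol\delta)=\mathbb E\|Y_t\|^2-\|P^1_{A_1}\cdots P^n_{A_n}F\|^2.$$

The semigroups are self-adjoint and commute. By the joint spectral theorem, the last term equals $\int e^{-\sum_i\lambda_iA_i}d\nu$ for a measure $\nu$ of mass $\|F\|^2$. Take $L_0=\mathbb E\|Y_t\|^2-\|F\|^2$. ∎

Sections IV and V use Assumption 1 only through (1). In particular, $L$ is bounded and nondecreasing, extends continuously to $[0,\infty]^M$, and satisfies

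$$L(\boldsymbol\delta)\le\max\{1,\|\boldsymbol\delta\|_\infty\}\,L(\mathbf 1).\tag{2}$$

We assume $L(\mathbf 1)>0$, since otherwise $L\equiv0$.

### C. Problem Formulation

A policy may be randomized and may use all past decisions and delivery outcomes. As in [1], it does not see signal values. The objective is

$$\bar L_{\rm opt}=\inf_\pi\bar L_\pi,\qquad \bar L_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\pi L(\boldsymbol\Delta(t)).$$

An algorithm receives the network parameters and may query $L$ at any nonnegative real vector. A query corresponds to evaluating the predictor on time-shifted features. The algorithm is not given $n$, $F$, $\nu$, or the sets $\mathcal N_i$. Running time counts queries, random draws, and real arithmetic operations.

## IV. Problem Reformulation

We replace the exponential state space by the simplex $\mathcal P=\{\mathbf x\ge0:\sum_mx_m=1\}$ of channel shares.

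### A. Channel Shares

A share vector $\mathbf x$ gives modality $m$ the delivery rate

$$f_m=\kappa_mx_m,\qquad \kappa_m=Cp_m/T_m.$$

In the heterogeneous setting, define the blocking costs $\beta_m=\frac1{T_m}\sum_{b=1}^{T_m}L(b\mathbf 1)$. In the unit setting, put $\boldsymbol\beta=0$.

**Lemma 2.** *For every policy $\pi$ there are shares $\mathbf x^\pi\in\mathcal P$, with rates $\mathbf f^\pi$, and a random vector $\boldsymbol\Delta^\pi\in\{1,2,\dots,\infty\}^M$ such that:*

1. *$\Delta^\pi_m\ge o_m+1$, and $\mathbb P(\Delta^\pi_m=j)\le f_m^\pi$ for every finite $j$;*
2. *$\bar L_\pi\ge\mathbb EL(\boldsymbol\Delta^\pi)\ge L(\mathbf 1)$ and $\bar L_\pi\ge\langle\boldsymbol\beta,\mathbf x^\pi\rangle$.*

*Proof.* Consider the expected channel shares over the first $T$ slots, and the law of the AoI vector at a uniformly random one of these slots. By compactness, both converge along a subsequence. Call the limits $\mathbf x^\pi$ and $\boldsymbol\Delta^\pi$.

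Along this subsequence, modality $m$ has $f_m^\pi T+o(T)$ expected deliveries. Its AoI takes each value at most once between deliveries and at most once before the first delivery. Values below $o_m+1$ occur only before the first delivery. This proves the first assertion.

The bound by $\mathbb EL(\boldsymbol\Delta^\pi)$ follows from weak convergence. Finally, when $C=1$, every AoI is at least $b$ in the $b$-th slot of a transmission, which gives the blocking bound. ∎

For $\mathbf x>0$, let RAND$(\mathbf x)$ be the policy that assigns each free channel independently to modality $m$ with probability proportional to $x_m/T_m$. Let $J(\mathbf x)$ be its average error.

### B. A Multiscale Index

Let $V_1,\dots,V_M$ be independent exponential variables with rates $f_1,\dots,f_M$. Put

$$\mathbf W=\mathbf o+\mathbf V,\qquad \Psi(\mathbf x)=\mathbb EL(\mathbf W).$$

Thus $\Psi$ is the error under Poisson deliveries. The index of modality $m$ is

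$$D_m(\mathbf x)=\int_0^1\frac{du}{2u}\;\mathbb E\int_0^{V_m}\Big[L(u\mathbf W)-L\big(u\,(o_m+v;\mathbf W_{-m})\big)\Big]dv\;\ge0.\tag{3}$$

The inner integral measures the benefit of one extra update of modality $m$ after all ages are shrunk by the factor $u$. Small values of $u$ reveal modalities that become useful only when their partners are also fresh.

### C. The Index Inequality

**Theorem 1.** *Let $L$ have the form (1). For every positive $\mathbf x\in\mathcal P$ and every policy $\pi$, the following assertions hold.*

*(i) In both settings, $2\langle\mathbf D,\mathbf f\rangle\le\Psi(\mathbf x)$ and*

$$\Psi(\mathbf x)\le2\,\mathbb EL(\boldsymbol\Delta^\pi)+2\langle\mathbf D(\mathbf x),\mathbf f^\pi-\mathbf f\rangle.\tag{4}$$

*(ii) In the unit setting, $\Psi(\mathbf x)\le J(\mathbf x)$, and (4) holds with $J$ in place of $\Psi$.*

*(iii) In the heterogeneous setting, $J(\mathbf x)\le(1+1/e)\Psi(\mathbf x)+\langle\boldsymbol\beta,\mathbf x\rangle$.*

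*Proof sketch.* By linearity, it suffices to treat one term of (1). The index is bounded below by second moments of the factor ages under an exponentially tilted law. The joint survival function of this law is log-convex, which forces these moments to be large. They then dominate everything that $\pi$ can gain from its rates $\mathbf f^\pi$. Assertions (ii) and (iii) pass from Poisson deliveries to the actual channel. The complete proof is in Appendices A–C.

In the unit setting, the theorem gives a simple certificate. If the weighted indices $p_mD_m(\mathbf x)$ are all equal, then the last term of (4) vanishes and RAND$(\mathbf x)$ is 2-optimal. This requires no convexity of $J$.

## V. General-Modality Case: Randomized Policy

### A. Index Ascent

We make the last term of (4) small by online gradient ascent [19]. Let $(\alpha,\rho)=(1,2)$ in the unit setting and $(\alpha,\rho)=(1+1/e,\,3+2/e)$ in the heterogeneous setting. For $\varepsilon\in(0,1]$, put

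$$\eta=\frac{\varepsilon}{20T_{\max}},\qquad \underline f=\frac{\eta p_{\min}}{MT_{\max}},\qquad u_0=\frac{(\eta\underline f)^2}{C},$$

$$\Lambda=\frac{10C(1+o_{\max})M^2}{u_0\underline f^2},\qquad R=\left\lceil\frac{2\Lambda^2}{\eta^2}\right\rceil,\qquad \gamma=\frac{\sqrt{2/R}}{\Lambda L(\mathbf 1)}.$$

**Algorithm 1 (Index Ascent).** Set $\mathbf z_1=\mathbf 1/M$. For $k=1,\dots,R$:

1. Set $\mathbf x_k=(1-\eta)\mathbf z_k+\eta\mathbf 1/M$.
2. Draw $\mathbf W=\mathbf o+\mathbf V$ for the shares $\mathbf x_k$. Draw $u$ and $w$ independently and uniformly from $[0,1]$.
3. For every $m$, compute
$$\hat D_m=\mathbf 1\{u\ge u_0\}\frac{V_m}{2u}\Big[L(u\mathbf W)-L\big(u\,(o_m+wV_m;\mathbf W_{-m})\big)\Big]$$
and $\hat q_m=2\alpha\kappa_m\hat D_m-\beta_m$.
4. Let $\mathbf z_{k+1}$ be the Euclidean projection of $\mathbf z_k+\gamma\hat{\mathbf q}$ onto $\mathcal P$.

Return RAND$(\mathbf x_k)$ for a uniformly random $k\in\{1,\dots,R\}$.

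**Theorem 2.** *Under Assumption 1, the expected average error of the policy returned by Algorithm 1 is at most*

- *$(2+\varepsilon)\bar L_{\rm opt}$ in the unit setting;*
- *$(3+2/e+\varepsilon)\bar L_{\rm opt}$ in the heterogeneous setting.*

*Proof sketch.* The variable $\hat D_m$ is an unbiased estimate of (3) restricted to $u\ge u_0$. This restriction costs a factor $1+\eta$ in (4), uniformly over $\nu$. Averaged over the iterations, the last term of (4) is controlled by the regret of gradient ascent. The complete proof is in Appendix D.

**Complexity analysis.** Each iteration makes $M+1$ queries. The running time is polynomial in $M$, $C$, $o_{\max}$, $1/p_{\min}$, and $1/\varepsilon$. It is independent of the number, dimension, and mixing rates of the factors. We have not optimized the degree of the polynomial, which is large.

### B. The Factor 2 Is Optimal

**Theorem 3.** *Fix $\varepsilon>0$. Consider the unit setting with one reliable channel, explicitly given binary factors satisfying Assumption 1, and a linear target. Given such a system, a number $v>0$, and a polynomially bounded $t_0$, it is NP-hard to distinguish between the following cases:*

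*(a) $\bar L_{\rm opt}\le v$;*

*(b) every policy has $L(\boldsymbol\Delta(t))>(2-\varepsilon)v$ in every slot $t\ge t_0$.*

*Proof sketch.* The points of a set cover instance become factors, and the sets become modalities. A cover by $k$ sets keeps the mean factor age near $k/2$. If no collection covers much more than random sets would, the mean age cannot fall much below $k$. The complete proof is in Appendix E.

Thus, unless P = NP, no polynomial-time algorithm estimates $\bar L_{\rm opt}$ within a factor $2-\varepsilon$. Nor can it produce a schedule that attains this factor after a polynomially long transient. For randomized schedulers, the same holds unless NP = RP. The policy of Theorem 2 needs no transient in the unit setting: starting from $\boldsymbol\Delta(0)=\mathbf 1$, its expected error in every slot is at most $J(\mathbf x)$.

**Remark 1.** Reversibility cannot simply be dropped. In Appendix E, replace each factor by its window $(Z_{i,s})_{t\le s\le t+k}$, which is Markov but not reversible, and keep the target. The error is then zero exactly when every factor has age at most $k$. Hence $\bar L_{\rm opt}=0$ if and only if $k$ sets cover all points, and achieving any finite factor is NP-hard.

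## VI. Disjoint-Modality Case: Stride Policy

Suppose that each factor is seen by only one modality. Then each term of (1) is an increasing concave function of a nonnegative linear form in $\boldsymbol\delta$. After truncating the AoI at an integer $K$, as in [1], the error satisfies the following assumption.

**Assumption 2.** The function $L:[0,\infty)^M\to[0,\infty)$ is nondecreasing and concave, and $L(\boldsymbol\delta)=L(\boldsymbol\delta\wedge K\mathbf 1)$. It is also submodular:

$$L(\boldsymbol\delta\vee\boldsymbol\delta')+L(\boldsymbol\delta\wedge\boldsymbol\delta')\le L(\boldsymbol\delta)+L(\boldsymbol\delta').$$

In this section we use only Assumption 2, in the unit setting with one reliable channel. For $U$ uniform on $(0,1)$, define

$$\Phi(\mathbf x)=\mathbb EL\big(\lceil U/x_1\rceil,\dots,\lceil U/x_M\rceil\big),$$

where $U/0=\infty$. The policy STRIDE$(\mathbf x)$ draws independent uniform phases $\theta_m\in[0,1)$. It gives each modality with $x_m>0$ the tags $(\theta_m+j)/x_m$, $j=0,1,\dots$, and serves all tags in increasing order, one per slot.

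**Theorem 4.** *Under Assumption 2, the following assertions hold.*

*(i) The function $\Phi$ is convex, and $\min_{\mathcal P}\Phi\le\bar L_{\rm opt}$. It can be minimized within a factor $1+\varepsilon$ in time polynomial in $M$, $K$, and $\log(1/\varepsilon)$.*

*(ii) The average error of STRIDE$(\mathbf x)$ is at most $\frac43\Phi(\mathbf x)$.*

*(iii) For fixed $\varepsilon>0$, any randomized algorithm that outputs a policy with expected error at most $(\frac43-\varepsilon)\bar L_{\rm opt}$ for every such $L$ needs $2^{\Omega(M)}$ queries.*

*Proof sketch.* A submodular error is smallest when all ages rise and fall together, which gives (i). Under random phases, the variance of each update interval is below its mean. This keeps every mean age small enough for (ii). For (iii), we hide a partition whose groups should be served consecutively. The complete proof is in Appendix F.

The lower bound (iii) concerns the whole class of Assumption 2. A smaller factor may be possible for the subclass arising from (1).

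## VII. Conclusion

We showed that modalities sharing hidden reversible factors can be scheduled within an absolute constant of the optimal inference error, in polynomial time and from evaluations of the error alone. With unit transmission times, the best possible constant is 2. For monotone concave submodular errors on one reliable channel, it is $4/3$. The exact constant for heterogeneous times lies between 2 and $3+2/e$ and remains open. Extending the guarantee to noisy views of shared factors is also open.

## Appendix A. Proof of Assertion (i) in Theorem 1

Fix $\mathbf x$, $\mathbf x^\pi$, and $\boldsymbol\Delta^\pi$. Every assertion of Theorem 1 is linear in $L$ and holds for nonnegative constants. By Tonelli's theorem, we may assume throughout Appendices A–C that

$$L=1-e^{-\ell},\qquad \ell(\boldsymbol\delta)=\sum_i\lambda_iA_i(\boldsymbol\delta),$$

where the sum is nonempty and all $\lambda_i>0$. The function $\ell$ is concave and positively homogeneous. With $h=\sum_i\lambda_i$, it satisfies $\ell(\boldsymbol\delta+b\mathbf 1)=\ell(\boldsymbol\delta)+hb$.

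Let $H(u)=\mathbb Ee^{-u\ell(\mathbf W)}$, so that $\Psi=1-H(1)$. Let $\mathbb P_u$ and $\mathbb E_u$ refer to the law tilted by $e^{-u\ell(\mathbf W)}/H(u)$. Let $m(i)$ be the almost surely unique minimizer of $W_m$ over $\mathcal N_i$. Put

$$\bar A_i=W_{m(i)},\qquad \bar V_i=V_{m(i)},\qquad \mu_i(u)=\tfrac12\mathbb E_u[\bar A_i+\bar V_i].$$

**Step 1: An identity for the index.** If $V$ is exponential with rate $f$ and $\phi$ is Lipschitz, then

$$f\,\mathbb E\int_0^V[\phi(V)-\phi(v)]\,dv=f\int_0^\infty t\phi'(t)e^{-ft}dt=\mathbb E[V\phi'(V)].$$

Apply this to $L(u\mathbf W)$ as a function of $V_m$. Its derivative is $ue^{-u\ell(\mathbf W)}\sum_{i:m(i)=m}\lambda_i$. Summing over $m$ gives

$$\langle\mathbf D,\mathbf f\rangle=\frac12\int_0^1H(u)\sum_i\lambda_i\mathbb E_u\bar V_i\,du.\tag{5}$$

We also have $-H'(u)=H(u)\sum_i\lambda_i\mathbb E_u\bar A_i$ and $\bar V_i\le\bar A_i$. Hence $2\langle\mathbf D,\mathbf f\rangle\le\Psi$, with equality if $\mathbf o=0$.

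Define $Q(u)=\int_0^uH(v)\sum_i\lambda_i\mu_i(v)\,dv$. The same two facts give $Q(u)\le1-H(u)$. We may therefore define $y_0\in(0,\infty)$ by

$$1-e^{-y_0}=Q(1)=\tfrac12\Psi+\langle\mathbf D,\mathbf f\rangle.\tag{6}$$

**Step 2: The tilted ages have large second moments.** We claim that

$$\mathbb E_u\bar A_i^2\ge2\mu_i(u)^2.\tag{7}$$

By memorylessness, the tilted survival function of $\mathbf V$ is

$$\bar F(\mathbf z)=\mathbb P_u(\mathbf V\ge\mathbf z)=\frac{e^{-\langle\mathbf f,\mathbf z\rangle}\,\mathbb Ee^{-u\ell(\mathbf W+\mathbf z)}}{H(u)},\qquad \mathbf z\ge0.$$

Since $\ell$ is concave, Hölder's inequality shows that $\ln\bar F$ is convex. The tilted density is continuous and at most a constant times the original density, so $\bar F$ is continuously differentiable. As $\bar F(0)=1$, the tangent inequality for $\ln\bar F$ at $\mathbf z$ gives

$$-\langle\mathbf z,\nabla\bar F(\mathbf z)\rangle\le-\bar F(\mathbf z)\ln\bar F(\mathbf z).$$

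Let $z_m(t)=(t-o_m)_+$ for $m\in\mathcal N_i$, and $z_m(t)=0$ otherwise. Then $S(t):=\mathbb P_u(\bar A_i>t)=\bar F(\mathbf z(t))$. For $m\in\mathcal N_i$ and $t>o_m$, the event $\{m(i)=m,\ \bar A_i\in dt\}$ has probability $-\partial_m\bar F(\mathbf z(t))\,dt$. On this event, $\bar V_i=z_m(t)$. Therefore

$$\mathbb E_u\bar V_i=-\int_0^\infty\langle\mathbf z(t),\nabla\bar F(\mathbf z(t))\rangle\,dt\le-\int_0^\infty S\ln S\,dt.$$

Under $\mathbb P_u$, the variable $\xi=-\ln S(\bar A_i)$ is exponential with mean one, and $\mathbb E_u[\xi\,\mathbf 1\{\bar A_i>t\}]=S(t)(1-\ln S(t))$. By the Cauchy–Schwarz inequality,

$$2\mu_i(u)\le\int_0^\infty S(1-\ln S)\,dt=\mathbb E_u[\xi\bar A_i]\le\sqrt{2\,\mathbb E_u\bar A_i^2}.$$

This proves (7).

**Step 3: A lower bound on each index.** Replacing $W_m$ by $o_m+v\le W_m$ lowers $\ell$ by

$$r=\sum_{i:m\in\mathcal N_i}\lambda_i(\bar A_i-o_m-v)_+.$$

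The bracket in (3) is thus $e^{-u\ell(\mathbf W)}(e^{ur}-1)\ge ure^{-u\ell(\mathbf W)}$. Since $\bar A_i-o_m\le V_m$ for $m\in\mathcal N_i$, integration over $v$ gives

$$D_m\ge\frac14\sum_{i:m\in\mathcal N_i}\lambda_i\int_0^1H(u)\,\mathbb E_u(\bar A_i-o_m)_+^2\,du.$$

By (7) and the triangle inequality in $L^2$, we have $\mathbb E_u(\bar A_i-o_m)_+^2\ge2(\mu_i(u)-o_m)_+^2$. Put

$$b_i=\int_0^1\sqrt H\,\mu_i\,du,\qquad s=\int_0^1\sqrt H\,du,\qquad \sigma=\sum_i\lambda_ib_i.$$

The Cauchy–Schwarz inequality in $u$ now yields

$$D_m\ge\frac12\sum_{i:m\in\mathcal N_i}\lambda_i(b_i-so_m)_+^2.\tag{8}$$

Recall that $H\le1-Q$. By Jensen's inequality, also $H(u)\le H(1)^u\le e^{-uy_0}$. Hence

$$\sigma=\int_0^1\frac{Q'}{\sqrt H}\,du\ge\int_0^1\frac{Q'}{\sqrt{1-Q}}\,du=2(1-e^{-y_0/2})\ge y_0s.\tag{9}$$

**Step 4: Comparison with any schedule.** Let $\boldsymbol\Gamma\in[0,\infty]^M$ be any random vector with

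$$\mathbb P(\Gamma_m\le t)\le f_m^\pi(t-o_m)_+\quad\text{for all }m\text{ and }t\ge0.\tag{10}$$

Let $y>0$ satisfy

$$1-(1+y)e^{-y}\le2(1-e^{-y_0/2})^2.\tag{11}$$

The value $y=y_0$ satisfies (11). Indeed, both sides then vanish at $y_0=0$, and their derivatives compare as $y_0/2\le e^{y_0/2}-1$. We claim that if $y=y_0$ or $\mathbf o=0$, then

$$\mathbb Ee^{-\ell(\boldsymbol\Gamma)}\le e^{-y}+\langle\mathbf D,\mathbf f^\pi\rangle.\tag{12}$$

Put $a_i=yb_i/\sigma>0$. The weights $\lambda_ia_i/y$ sum to one, so convexity of the exponential gives

$$\mathbb Ee^{-\ell(\boldsymbol\Gamma)}\le\sum_i\frac{\lambda_ia_i}{y}\,\mathbb Ee^{-y\min\{A_i(\boldsymbol\Gamma)/a_i,\,1\}}=e^{-y}+\sum_i\lambda_ia_i\int_0^1e^{-yt}\,\mathbb P(A_i(\boldsymbol\Gamma)\le ta_i)\,dt.$$

Bound the last probability by a union bound and (10). For $a>o\ge0$, the substitution $ta=o+v(a-o)$ has $t\ge v$, so

$$a\int_0^1e^{-yt}(ta-o)_+\,dt\le(a-o)^2\int_0^1ve^{-yv}dv=(a-o)^2\,\frac{1-(1+y)e^{-y}}{y^2}.$$

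For $a\le o$, the left side is zero. Consequently,

$$\mathbb Ee^{-\ell(\boldsymbol\Gamma)}\le e^{-y}+\frac{1-(1+y)e^{-y}}{\sigma^2}\sum_mf_m^\pi\sum_{i:m\in\mathcal N_i}\lambda_i\Big(b_i-\frac\sigma y\,o_m\Big)_+^2.$$

By (9) and (11), the fraction before the sum is at most $1/2$. Moreover, $\sigma o_m/y\ge so_m$, by (9) if $y=y_0$ and trivially if $\mathbf o=0$. Now (8) gives (12).

By Lemma 2, $\boldsymbol\Gamma=\boldsymbol\Delta^\pi$ satisfies (10). Taking $y=y_0$ in (12) and substituting (6) proves (4). ∎

## Appendix B. Proof of Assertion (ii) in Theorem 1

Here $\mathbf o=0$, so Step 1 gives $H(1)=e^{-y_0}$ and $2\langle\mathbf D,\mathbf f\rangle=1-e^{-y_0}$. Put $H^\pi=\mathbb Ee^{-\ell(\boldsymbol\Delta^\pi)}$ and $H^{\rm R}=1-J(\mathbf x)$. We must show that $H^{\rm R}\le e^{-y_0}$ and

$$H^\pi\le\tfrac12(e^{-y_0}+H^{\rm R})+\langle\mathbf D,\mathbf f^\pi\rangle.\tag{13}$$

List the transmissions of RAND$(\mathbf x)$ in steady state backward in time, $C$ per slot. Let $N_m\ge1$ be the position of the first successful transmission of modality $m$ in this list. Its AoI is $\lceil N_m/C\rceil$, so

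$$e^{-h(1-1/C)}\,\mathbb Ee^{-\ell(\mathbf N)/C}\le H^{\rm R}\le\mathbb Ee^{-\ell(\mathbf N)/C}.$$

Let $h_j=\sum_{i:A_i(\mathbf N)>j}\lambda_i\le h$, so that $\ell(\mathbf N)=\sum_{j\ge0}h_j$.

Place the list at the points of an independent Poisson process of rate $C$, with successive gaps $E_0,E_1,\dots$. By Poisson splitting, the times of the first successes have the law of $\mathbf V$. Under this coupling, $\ell(\mathbf V)=\sum_jh_jE_j$. Hence

$$e^{-y_0}=\mathbb E\prod_j(1+h_j/C)^{-1}.$$

For $t\ge0$, we have $\ln(1+t)\le t\le(1+t/2)\ln(1+t)$. The first inequality gives $H^{\rm R}\le e^{-y_0}$. The second, with Jensen's inequality, gives $\mathbb Ee^{-\ell(\mathbf N)/C}\ge e^{-y_0(1+h/(2C))}$.

*Case $y_0\le2$.* The bounds above give $H^{\rm R}\ge e^{-y_0-h}$. Let $\boldsymbol\Gamma=\boldsymbol\Delta^\pi-U\mathbf 1$, where $U$ is independent and uniform on $(0,1)$. By Lemma 2, each $\Gamma_m$ has density at most $f_m^\pi$ on $[0,\infty)$, so (10) holds. Also $\mathbb Ee^{-\ell(\boldsymbol\Gamma)}=H^\pi\,\mathbb Ee^{hU}\ge e^{h/2}H^\pi$. By (12) with $y=y_0$,

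$$H^\pi\le e^{-y_0-h/2}+\langle\mathbf D,\mathbf f^\pi\rangle.$$

Since $e^{-h/2}\le(1+e^{-h})/2$, this implies (13).

*Case $y_0>2$.* Put $y=y_0+\ln2$ and $z=e^{-y_0/2}<3/8$. As $1+y>3.6$, condition (11) follows from $1-4z+3.8z^2\ge0$. This quadratic decreases on $[0,3/8]$ and is positive at $3/8$. Thus (12), with $\boldsymbol\Gamma=\boldsymbol\Delta^\pi$, gives $H^\pi\le\frac12e^{-y_0}+\langle\mathbf D,\mathbf f^\pi\rangle$. This implies (13). ∎

## Appendix C. Proof of Assertion (iii) in Theorem 1

Consider the start of a transmission of RAND$(\mathbf x)$ in steady state. Let $\Xi_m$ be $o_m$ plus the time since the last delivery of modality $m$. In the $b$-th slot of this transmission, the AoI vector is $\boldsymbol\Xi+b\mathbf 1$. The current choice is independent of $\boldsymbol\Xi$, so the ergodic theorem gives

$$J(\mathbf x)=\sum_m\frac{x_m}{T_m}\sum_{b=1}^{T_m}\mathbb EL(\boldsymbol\Xi+b\mathbf 1)\le\mathbb EL(\boldsymbol\Xi)+\langle\boldsymbol\beta,\mathbf x\rangle.$$

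The inequality uses the subadditivity of $1-e^{-t}$.

Place the earlier transmissions, in reverse order, at the points of a Poisson process of rate $\sum_mx_m/T_m$. Points of modality $m$ then have rate $x_m/T_m$, and the times of the first successes have the law of $\mathbf V$.

Condition on $m(i)=m$ and $V_m=v$. Within $[0,v)$, this only forbids certain types of points in certain intervals. The expected total transmission time of the points in $[0,v)$ is therefore at most $v\sum_k(x_k/T_k)T_k=v$. It follows that

$$\mathbb EA_i(\boldsymbol\Xi)\le\mathbb E\,\Xi_{m(i)}\le\mathbb E\bar A_i=:\bar a_i.$$

With $c=\sum_i\lambda_i\bar a_i$, Jensen's inequality gives $\mathbb EL(\boldsymbol\Xi)\le1-e^{-c}$.

The survival function of $\bar A_i$ is $\exp(-\sum_{m\in\mathcal N_i}f_m(t-o_m)_+)$, which is log-concave. Its difference with $e^{-t/\bar a_i}$ has integral zero and changes sign at most once, from positive to negative. Hence every convex function has at most the same expectation under $\bar A_i$ as under an exponential variable of mean $\bar a_i$. Therefore

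$$1-\Psi\le\sum_i\frac{\lambda_i\bar a_i}{c}\,\mathbb Ee^{-c\bar A_i/\bar a_i}\le\frac1{1+c}.$$

Finally, $(1+c)(1-e^{-c})=c+\int_0^cte^{-t}dt\le(1+1/e)c$. Thus $1-e^{-c}\le(1+1/e)\Psi$. ∎

## Appendix D. Proof of Theorem 2

Fix a policy $\pi$. Let $\Psi^\dagger=J$ in the unit setting and $\Psi^\dagger=\Psi$ in the heterogeneous setting. Let $\tilde{\mathbf D}\le\mathbf D$ be the index (3) restricted to $u\ge u_0$. Every iterate has $f_m\ge\underline f$, and $\mathbb E[\hat{\mathbf D}\mid\mathbf x_k]=\tilde{\mathbf D}(\mathbf x_k)$.

**Restricting the scales.** We claim that every iterate $\mathbf x$ satisfies

$$\Psi^\dagger(\mathbf x)\le2(1+\eta)\,\mathbb EL(\boldsymbol\Delta^\pi)+2\langle\tilde{\mathbf D},\mathbf f^\pi-\mathbf f\rangle.\tag{14}$$

By linearity, take $L=1-e^{-\ell}$. Then $\mathbb EL(\boldsymbol\Delta^\pi)\ge1-e^{-h}\ge h/(1+h)$.

If $h>1/\eta$, then $\Psi^\dagger+2\langle\tilde{\mathbf D},\mathbf f\rangle\le2\le2(1+\eta)\mathbb EL(\boldsymbol\Delta^\pi)$, which gives (14).

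If $h\le1/\eta$, we use that the bracket in (3) is at most $uh(V_m-v)$. This gives $D_m-\tilde D_m\le u_0h/(2\underline f^2)$. Since $\sum_mf_m^\pi\le C$,

$$2\langle\mathbf D-\tilde{\mathbf D},\mathbf f^\pi\rangle\le\eta^2h\le2\eta\,\mathbb EL(\boldsymbol\Delta^\pi).$$

Now (14) follows from Theorem 1.

**One iteration.** Return to general $L$. Put $G(\mathbf x)=\alpha\Psi^\dagger(\mathbf x)+\langle\boldsymbol\beta,\mathbf x\rangle$, so that $J\le G$ by Theorem 1. Let $\mathbf q_k=\mathbb E[\hat{\mathbf q}\mid\mathbf x_k]$. By (14) and Lemma 2,

$$G(\mathbf x_k)\le(\rho+3\eta)\bar L_\pi+\langle\mathbf q_k,\mathbf x^\pi-\mathbf x_k\rangle.$$

Theorem 1 gives $\langle\mathbf q_k,\mathbf x_k\rangle\le\alpha\Psi(\mathbf x_k)\le G(\mathbf x_k)$. By (2), every entry of $\mathbf q_k$ is at least $-T_{\max}\bar L_\pi$. Since $\mathbf z_k-\mathbf x_k=\frac{\eta}{1-\eta}(\mathbf x_k-\mathbf 1/M)$, we obtain

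$$(1-2\eta)G(\mathbf x_k)\le(\rho+5\eta T_{\max})\bar L_\pi+\langle\mathbf q_k,\mathbf x^\pi-\mathbf z_k\rangle.\tag{15}$$

**Regret.** Put $\Sigma=\sum_mV_m$, so that $\mathbb E\Sigma^4\le24(M/\underline f)^4$ and $\mathbb E\Sigma^2\le2(M/\underline f)^2$. By (2),

$$\|\hat{\mathbf q}\|_2\le\Big(\frac{\alpha C}{u_0}\Sigma(1+o_{\max}+\Sigma)+MT_{\max}\Big)L(\mathbf 1).$$

Hence $\mathbb E\|\hat{\mathbf q}\|_2^2\le\Lambda^2L(\mathbf 1)^2$. Projection is nonexpansive, so

$$2\gamma\langle\hat{\mathbf q},\mathbf x^\pi-\mathbf z_k\rangle\le\|\mathbf z_k-\mathbf x^\pi\|^2-\|\mathbf z_{k+1}-\mathbf x^\pi\|^2+\gamma^2\|\hat{\mathbf q}\|^2.$$

Summing over $k$ and taking expectations gives

$$\frac1R\sum_k\mathbb E\langle\mathbf q_k,\mathbf x^\pi-\mathbf z_k\rangle\le\Lambda L(\mathbf 1)\sqrt{2/R}\le\eta\bar L_\pi.$$

By (15), the expected error of the output is at most

$$\frac{\rho+0.3\varepsilon}{1-0.1\varepsilon}\,\bar L_\pi\le(\rho+\varepsilon)\bar L_\pi.$$

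The algorithm does not depend on $\pi$, so we may take the infimum over $\pi$. ∎

## Appendix E. Proof of Theorem 3

We use the following result of Feige, Lovász, and Tetali [13].

*For all constants $c,\zeta>0$, given a set system and an integer $k$, it is NP-hard to distinguish between two cases: (Y) some $k$ sets cover all points; (N) for every $1\le j\le ck$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\zeta$ of the points.*

Take a large integer $c$ and $\zeta=c^{-2}$. We may assume that $k\ge c$ and that every point lies in some set, since other instances are decidable in polynomial time.

Put $\lambda=1/(c^2k)$. For each of the $n$ points, create an independent stationary $\pm1$ chain $Z_i$ that flips at rate $\lambda/4$. For each set, create a modality that observes the chains of its points. With $Y_t=n^{-1/2}\sum_iZ_{i,t}$,

$$L(\boldsymbol\delta)=\frac1n\sum_i\big(1-e^{-\lambda A_i(\boldsymbol\delta)}\big).$$

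In case (Y), round robin over the cover has average error at most $v:=\lambda(k+1)/2\le\lambda k(1+1/c)/2$.

In case (N), consider any slot $t\ge t_0:=ck$. For $j<ck$, at most $j$ modalities have AoI at most $j$. So at least a fraction $(1-1/k)^j-\zeta$ of the factors have age above $j$. For these $j$, we have $e^{-\lambda j}-e^{-\lambda(j+1)}\ge\lambda e^{-1/c}$. Therefore

$$L(\boldsymbol\Delta(t))\ge\lambda e^{-1/c}\sum_{j=0}^{ck-1}\big[(1-1/k)^j-\zeta\big]\ge\lambda k\,e^{-1/c}(1-e^{-c}-1/c).$$

This exceeds $(2-\varepsilon)v$ when $c$ is large enough. ∎

## Appendix F. Proof of Theorem 4

**Assertion (i).** Lorentz's inequality [14], [15] states that, among all couplings of given marginals, the expectation of a submodular function is smallest when all quantile functions are evaluated at one common uniform variable.

Let $\boldsymbol\Gamma\in\{1,\dots,K\}^M$ satisfy $\mathbb P(\Gamma_m\le j)\le jx_m$ for all $m$ and all $j<K$. The quantile of $\Gamma_m$ at $U$ is then at least $\lceil U/x_m\rceil\wedge K$, and these latter variables satisfy the same constraints. Hence $\Phi(\mathbf x)$ is the minimum of $\mathbb EL(\boldsymbol\Gamma)$ under these constraints.

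The constraints are jointly linear in $\mathbf x$ and the law of $\boldsymbol\Gamma$, so $\Phi$ is convex. The proof of Lemma 2 applies unchanged and gives $\bar L_\pi\ge\Phi(\mathbf x^\pi)$.

The truncated vector takes at most $MK$ values as $U$ varies, so $\Phi$ can be evaluated with $MK$ queries. The values of $L$ involved lie in $[L(\mathbf 1),KL(\mathbf 1)]$. Changing $x_m$ by $d$ changes the vector with probability at most $K^2|d|$, which bounds the Lipschitz constant of $\Phi$. The ellipsoid method [20] therefore gives the stated running time.

**Assertion (ii).** Fix at $K$ every coordinate with $x_m=0$. We may thus assume $\mathbf x>0$.

Let $I$ be the number of slots between two consecutive transmissions of modality $m$. It equals one plus the number of other tags in an interval of length $1/x_m$. Given $\theta_m$, the other modalities contribute independently. Modality $k$ contributes $\lfloor x_k/x_m\rfloor$ or $\lceil x_k/x_m\rceil$ tags, with mean $x_k/x_m$ and variance at most $x_k/x_m$. Hence $\mathbb EI=1/x_m$ and $\operatorname{Var}I\le1/x_m-1$.

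The first $T$ slots contain $x_mT+\mathcal O(M)$ transmissions of modality $m$. Its expected average AoI is therefore at most

$$x_m\,\mathbb E\frac{I(I+1)}2\le a_m:=\frac1{2x_m}+1-\frac{x_m}2.$$

By Jensen's inequality, the average error is at most $L(\mathbf a)$.

Put $\xi_m=L(a_1,\dots,a_m,0,\dots,0)-L(a_1,\dots,a_{m-1},0,\dots,0)\ge0$, so that $L(\mathbf a)=L(0)+\sum_m\xi_m$. Raise the coordinates one at a time from $0$ to $\boldsymbol\delta\wedge\mathbf a$. By submodularity and concavity, step $m$ adds at least $\xi_m\min\{\delta_m/a_m,1\}$. Thus

$$L(\boldsymbol\delta)\ge L(0)+\sum_m\xi_m\min\{\delta_m/a_m,1\}.\tag{16}$$

Drop the index $m$. We have $\int_0^a\lfloor t\rfloor dt\le a(a-1)/2+1/8$ and $ax\ge1/2$. Hence

$$\frac1a\,\mathbb E\min\{\lceil U/x\rceil,a\}\ge\frac1a\int_0^a(1-x\lfloor t\rfloor)\,dt\ge1-\frac{1-x^2}4-\frac{x}{8a}\ge\frac34.$$

Taking expectations in (16) gives $\Phi(\mathbf x)\ge\frac34L(\mathbf a)$.

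**Assertion (iii).** Fix a large integer $q$, let $q$ divide $M$, and take $K=M$. Partition the modalities uniformly at random into $q$ equal groups $\mathcal G_1,\dots,\mathcal G_q$. Define

$$g_j(\boldsymbol\delta)=\frac{2q}{M^2}\sum_{m\in\mathcal G_j}(\delta_m\wedge M),\qquad L_{\mathcal G}=\min\Big\{1,\ \frac1q\sum_j\min\{g_j,\,1+1/q\}\Big\}.$$

Nonnegative sums and minima with constants preserve Assumption 2, so $L_{\mathcal G}$ satisfies it. The mean $\bar g=\frac1q\sum_jg_j$ does not depend on the partition.

Suppose that $|g_j-\bar g|\le1/(2q)$ for all $j$. Then either every $g_j\le1+1/q$ or every $g_j\ge1$. In both cases, $L_{\mathcal G}=\min\{1,\bar g\}$. For fixed $\boldsymbol\delta$, Hoeffding's inequality for sampling without replacement shows that the supposition fails with probability at most $2qe^{-M/(8q^3)}$.

Take an algorithm with at most $e^{M/(16q^3)}$ queries, fix its randomness, and run it on $\min\{1,\bar g\}$. Let $\pi_0$ be its output. With probability $1-o(1)$, it receives the same answers on $L_{\mathcal G}$ and also outputs $\pi_0$.

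In any slot $t\ge M$, at most $j$ modalities have AoI at most $j$, for each $j\le M$. Hence $\bar g\ge1$. The ages under $\pi_0$ are independent of the partition, so its expected error under $L_{\mathcal G}$ is $1-o(1)$, uniformly over these slots. By the reverse Fatou lemma, the algorithm's expected average error is $1-o(1)$.

In contrast, consider round robin that serves the groups consecutively. The ages are $1,\dots,M$, and all groups but at most one occupy $M/q$ consecutive ages. For each such group and each of its members $m$,

$$\min\{g_j,1+1/q\}\le\min\{2\delta_m/M,1\}+2/q.$$

The remaining group contributes at most $2/q$ to $L_{\mathcal G}$. Therefore

$$\bar L_{\rm opt}\le\frac1M\sum_{d=1}^M\min\{2d/M,1\}+\frac4q\le\frac34+\frac5q.$$

Choosing $q$ large, and then $M$ large, proves the assertion. ∎
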